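\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Vio}{\mathcal{V}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hel}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}

\title{Staying Safe When the Limits Move:\\ Constrained MDPs with Arbitrarily Drifting Stochastic Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constrained Markov decision processes (CMDPs) whose $m$ safety thresholds are hidden, are observed only through noise, and may be reset by an adversary in every episode. In the usual cumulative metrics, this drift turns out to be free. Our polynomial-time algorithm, \textit{Ratcheted Interval Monitors} (\textit{RIM}), has regret $\Ot(\sqrt{H^3SAT})$ against an agent that knows the model and each episode's thresholds, and violation $\Ot(\sqrt{H^3SA|I|})$ on every interval $I$ of episodes, up to a lower-order term. These are the minimax rates for fixed, known thresholds. They need no variation budget and no Slater condition, and they depend on $m$ only through logarithms. When violations may not cancel, the same algorithm pays the optimal drift term without knowing the drift. We also determine the cost of estimating the thresholds first and then planning for the estimates. Uniformly over known models, the best such controller has regret and violation of order $T^{1/2}$ for one constraint, $T^{3/5}$ for two, and $T^{2/3}$ for three or more, up to logarithms. RIM attains $T^{1/2}$ for every $m$.
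\end{abstract}

\section{Introduction}

Safe reinforcement learning (RL) is usually modelled by a constrained Markov decision process (CMDP), in which an agent maximises reward while keeping several cumulative safety scores above given thresholds \cite{altman}. In practice the thresholds are often not given. A patient's tolerance to a drug, or the load that a network can bear, has to be inferred from noisy measurements, and it changes while the agent is learning.

Zuo and He \cite{zuohe} introduced CMDPs with stochastic thresholds to describe this situation. Their algorithm SPOT averages noisy threshold signals over a growing window and passes a pessimistic or optimistic estimate to a primal-dual learner. They are motivated by thresholds that evolve, but their $\Ot(\sqrt T)$ guarantees assume that the mean thresholds never change and that a strictly feasible policy exists. Under stationarity, subtracting the signal from the safety score gives an ordinary CMDP. Unknown thresholds therefore become a separate problem once they move.

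Moving thresholds look much harder. A threshold that changes in every episode cannot be estimated from one noisy signal, and the regret bounds for non-stationary CMDPs \cite{ding,wei} are vacuous when the variation grows linearly. This leads to the following question:
\begin{quote}\centering
\textit{What does safety cost when hidden thresholds move arbitrarily, and should the agent estimate them at all?}
\end{quote}
Our \textbf{contributions} are as follows.
\begin{itemize}[leftmargin=12pt]
\item \textbf{Minimax rates under arbitrary drift.} RIM competes with the optimal policy of each episode and controls violation on every interval, at the rates that are optimal for fixed, known thresholds (Theorem \ref{thm:main}). The model is unknown, the adversary is adaptive, and the thresholds need only be feasible.
\item \textbf{Safety without cancellation.} The same algorithm bounds the sum of positive violations of each constraint. The drift term depends only on that constraint's own variation, which is not an input, and it is optimal (Proposition \ref{prop:strong}). We also find the regret needed to remove net violation from every window of a given length (Theorem \ref{thm:trade}).
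\item \textbf{The exact cost of estimating thresholds separately.} For controllers that hand a threshold estimate to a perfect planner, the minimax exponents are $1/2$, $3/5$ and $2/3$ for $m=1$, $m=2$ and $m\ge3$ (Theorem \ref{thm:plug}). No choice of window, pessimism or optimism improves them. The lower bound lets the thresholds follow a random walk on a paraboloid, and the three exponents come from the size of the walk's range.
\end{itemize}

\textbf{Related Works.} With fixed thresholds, $\Ot(\sqrt T)$ regret and violation go back to Efroni et al.\ \cite{efroni}. Sharp dependence on the model size is known for one constraint \cite{liu}, while the bounds of Yu et al.\ \cite{yu21} for many constraints carry a factor $\sqrt{\min\{m,S\}}$. Violation without cancellation is studied in \cite{muller,flexdome,zhou}. Guarantees for non-stationary CMDPs and constrained bandits \cite{ding,wei,salem} allow more of the model to change than we do, but they grow with a variation budget or a path length. Baelde \cite{baelde} studies how primal-dual dynamics respond to a varying constraint level.

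The closest ideas come from online optimisation. A Lagrangian best response dominates the optimum of every individual round. This observation underlies universal scheduling \cite{neely} and learning with spending plans \cite{stradi}, and a related benchmark appears in \cite{mannor}. In \cite{stradi} the per-round budgets are known, the total budget is a hard limit, and the dynamic regret is $\Ot(\sqrt T)$ divided by a Slater margin, or $\Ot(T^{3/4})$ without one. Valls et al.\ \cite{valls} allow arbitrary additive perturbations of the constraints, with a Slater condition and a fixed comparator. Slater conditions have been removed in online convex optimisation, both for exact \cite{sinha} and for noisy constraint values \cite{yulee,aggarwal}; Aggarwal \cite{aggarwal} also bounds the largest overspend over intervals. We know of no earlier $\Ot(\sqrt T)$ dynamic regret bound for an unknown CMDP with hidden, arbitrarily varying thresholds.

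We borrow several tools. Our dual update combines interval experts \cite{daniely} with the Az\'ema--Yor transform, used as in \cite{dawid}. Our primal step adapts to online exploration the chaining argument that Wang \cite{wang} developed for multi-objective RL with a generative model. Our estimators for $m\le2$ use the minimax method of calibrated forecasting \cite{foster,noarov}, which has been applied to all downstream decision makers at once in \cite{roth,okoroafor}. The exponent $3/5$ also arises for two-dimensional swap regret \cite{fishelson}.

\section{Preliminaries}

\paragraph{Constrained Markov decision process} There are $S$ states, $A$ actions, a horizon $H$ and a fixed initial state $s_1$. Step $h$ has transition kernel $p_h$, mean reward $g_{0,h}(s,a)$ and mean safety scores $g_{1,h}(s,a),\dots,g_{m,h}(s,a)$. Each visit to $(s,a,h)$ returns a fresh draw, from a fixed distribution, of a payoff vector in $[0,1]^{m+1}$ and a next state. The \emph{model} $(p,g)$ is unknown unless we say otherwise.

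\paragraph{Value functions and objective functions} A policy is a finite mixture of randomised Markov policies, one of which is drawn at the start of the episode. Its values $V_i^\pi=\E^\pi\sum_hg_{i,h}(s_h,a_h)$ include the average over this draw. A vector $\alpha\in[0,H]^m$ is \emph{feasible} if some policy has $V_i^\pi\ge\alpha_i$ for all $i\in[m]$. For feasible $\alpha$, let
\[
f(\alpha)=\max\{V_0^\pi:\ V_i^\pi\ge\alpha_i\ \text{for all }i\in[m]\}.
\]
The function $f$ is concave. For a probability vector $w$ on $\{0,\dots,m\}$, put $V_w^\pi=\sum_iw_iV_i^\pi$ and $V_w^\star=\max_\pi V_w^\pi$.

\paragraph{Training process} The agent plays $\pi_1,\dots,\pi_T$, where $T\ge2$, against thresholds $\alpha_1,\dots,\alpha_T$. Its dynamic regret, its violation on an interval $I\subseteq[T]$ and its strong violation are
\[
\Reg_\tau=\sum_{t\le\tau}\big(f(\alpha_t)-V_0^{\pi_t}\big),\qquad
\Vio_i(I)=\sum_{t\in I}\big(\alpha_{t,i}-V_i^{\pi_t}\big),\qquad
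\Vio_i^+=\sum_{t\le T}\big[\alpha_{t,i}-V_i^{\pi_t}\big]_+ .
\]
For constant thresholds, $\Reg_T$ and $\max_i\Vio_i([T])$ are the two metrics of \cite{zuohe}.

\paragraph{Other notations} We fix $\delta\in(0,1)$ and set $\iota=10\ln(4mSAHT/\delta)$. The notation $\Ot$ hides powers of $\iota$, and $C$ denotes an absolute constant that may change from line to line.

\section{Drift of Environment: A Moving Threshold Perspective}

This section defines the threshold model, determines what threshold estimation can achieve, and then presents an algorithm that does without it.

\subsection{Hidden and Drifting Thresholds}

Episode $t$ proceeds as follows.
\begin{enumerate}[leftmargin=16pt,itemsep=0pt]
\item The agent commits to a policy $\pi_t$.
\item The environment sees the whole past and $\pi_t$, and secretly chooses $\alpha_t\in[0,H]^m$.
\item A component of $\pi_t$ is drawn and executed. The agent observes the trajectory with its payoffs, and a signal $y_t\in[0,H]^m$. Given the past, $\alpha_t$ and the drawn component, $y_t$ has mean $\alpha_t$.
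\end{enumerate}
The model of \cite{zuohe} is the case where $\alpha_t$ is constant and $y_t$ is the sum of the per-step signals. We write $\Delta_i=\sum_{t<T}|\alpha_{t+1,i}-\alpha_{t,i}|$ for the realised variation of threshold $i$. It is unknown and unrestricted. Our main theorem makes one assumption.

\begin{assumption}[Feasibility]\label{asp}
Each $\alpha_t$ is feasible.
\end{assumption}
There need not be any slack, and no single policy need be feasible in two different episodes.

\subsection{Limits of Threshold Estimators}

A growing-window average reacts too slowly for this model. After one jump at time $T/2$ it stays far from the threshold for $\Omega(T)$ episodes. We therefore ask what the best possible estimator can do.

An \emph{estimator} is a possibly randomised rule that computes $x_t$ from $T$ and $y_1,\dots,y_{t-1}$, with no access to the model. Its \emph{plug-in controller} knows the model and plays an optimal policy for the thresholds $x_t$. This is the ideal version of feeding an estimate to a pretrained threshold-conditioned policy \cite{yao,chemingui}. In this subsection, thresholds, signals and estimates lie in $[0,1]^m$. A model has \emph{slack} $\xi>0$ if some policy has $V_i^\pi\ge1+\xi$ for all $i\in[m]$, which makes every estimate feasible.

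\begin{theorem}[Minimax rates of plug-in control]\label{thm:plug}
Let $\kappa_1=1/2$, $\kappa_2=3/5$, and $\kappa_m=2/3$ for all $m\ge3$.
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item There is an estimator whose plug-in controller satisfies, for every model with slack $\xi$ and every environment,
\[
\max\Big\{\E\Reg_T,\ \max_i\E\Vio_i([T])\Big\}\le C\,(1+H/\xi)\,T^{\kappa_m}\ln^{3/2}(mT).
\]
\item For every estimator, there are a one-state model with $H=2$ and slack $1$, and a deterministic threshold sequence, on which this maximum is $\Omega(T^{\kappa_m})$ if $m\ne3$ and $\Omega(T^{2/3}/\ln^{1/3}T)$ if $m=3$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:est}. Part (a) does not make $x_t$ close to $\alpha_t$, which is impossible. It makes the estimates no more spread out than the thresholds, as measured by every convex Lipschitz function.

\begin{remark}
Theorem \ref{thm:plug} concerns guarantees that do not depend on the size of the model: the number of actions in part (b) grows with $T$. On the same known models, RIM has regret at most $2$ and violation $\Ot(\sqrt T)$. From two constraints onwards, separating estimation from planning thus costs a power of $T$.
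\end{remark}

\subsection{A Primal-Dual Approach without Threshold Estimates}

\paragraph{Primal step} Let $N_h(s,a)$ count the visits before the current episode. Let $\hat p,\hat g$ be the empirical model, with arbitrary valid entries where $N_h=0$, and let $\hat\E$ and $\hat V$ refer to this model. With $n_0=HS\iota$ and a large absolute constant $C_0$, define
\[
\hat B(\pi)=\hat\E^\pi\sum_{h}\frac1{\max\{N_h(s_h,a_h),n_0\}},\qquad
\varrho(x)=C_0\big(H\iota^2\sqrt x+H^2S\iota^4x\big).
\]
The routine $\textsc{Plan}(w)$ finds a Markov policy $\pi$ that maximises $\hat V_w^\pi+\varrho(\hat B(\pi))$ to within $1/T$. This is a concave maximisation over the occupancy polytope of $\hat p$, so it takes polynomial time. The routine returns $\pi$ and the \emph{certificate}
\[
\gamma=\min\big\{H,\ 16\varrho(\hat B(\pi))+8/T\big\}.
\]

\paragraph{Dual step} A \emph{monitor} is a triple $j=(i,I,c)$ of a constraint, an interval $I\subseteq[T]$ and a level $c\in\{0,H/T,2H/T,\dots,H\}$. There are $M\le2mT^3$ monitors. Each one bets that constraint $i$ is violated during $I$. It has wealth $X_{j,t}$, starting from $1$, and record wealth $X^*_{j,t}=\max_{s\le t}X_{j,s}$. Its stake is
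\begin{equation}\label{eq:stake}
\mu_{j,t}=\frac{\eta_j}{M}\,\frac{X_{j,t}}{\sqrt{X^*_{j,t}}}\,\one_{\{t\in I\}},\qquad \eta_j=\frac1{24H\sqrt{|I|\iota}} .
\end{equation}
A \emph{gate} $\theta_{i,c}\in[0,1]$ turns the bet off when the planned safety score exceeds $c$. The multipliers are sums of gated stakes. Gates are needed only for strong violation.

\begin{algorithm}[ht]
\caption{\textbf{RIM}}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Compute the stakes \eqref{eq:stake}, and set $\theta^1_{i,c}=1$ for all $i,c$
\FOR{$k=1,\dots,T$ (planning only)}
\STATE $\lambda_i^k=\sum_{I,c}\mu_{(i,I,c),t}\,\theta^k_{i,c}$ for $i\in[m]$, \ and \ $w^k=(1,\lambda^k)/(1+\|\lambda^k\|_1)$
\STATE $(\pi^k,\gamma^k)=\textsc{Plan}(w^k)$
\STATE $\theta^{k+1}_{i,c}=\Pi_{[0,1]}\big(\theta^k_{i,c}+(c-\hat V_i^{\pi^k})/(H\sqrt T)\big)$ for all $i,c$
\ENDFOR
\STATE Commit to the uniform mixture $\pi_t$ of $\pi^1,\dots,\pi^T$
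\STATE Draw its component $k$, run $\pi^k$, and observe $y_t$ and the total safety scores $G_{t,i}$
\STATE For every $j=(i,I,c)$, set $z_{j,t}=\theta^k_{i,c}\,(y_{t,i}-G_{t,i}-\gamma^k)\one_{\{t\in I\}}$ and $X_{j,t+1}=X_{j,t}(1+\eta_jz_{j,t})$
\STATE Update the counts and the empirical model
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Key differences from SPOT}
\begin{itemize}[leftmargin=12pt]
\item \textbf{Shortfalls replace threshold estimates.} The signals affect the policy only through observed shortfalls, so there is no window to tune.
\item \textbf{A ratchet replaces the projection.} Without slack there is no natural cap on the multipliers, and a large multiplier amplifies noise. Dividing by $\sqrt{X^*}$ makes each monitor retain enough of its past gains to pay for that noise.
\end{itemize}

\section{Theoretical Analysis}

\subsection{Reward Regret and Constraint Violation under Arbitrary Drift}

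\begin{theorem}[Bounds for regret and violation]\label{thm:main}
Under Assumption \ref{asp}, with probability at least $1-\delta$, Algorithm \ref{alg} satisfies the following for all $\tau\le T$, all $i\in[m]$ and all intervals $I\subseteq[T]$:
\begin{align*}
\Reg_\tau&\le\Ot\big(\sqrt{H^3SA\tau}+H^3S^2A\big),\\
\Vio_i(I)&\le\Ot\big(\sqrt{H^3SA|I|}+H^3S^2A\big),\\
\Vio_i^+&\le\Ot\big(\sqrt{H^3S^2AT}+H^3S^2A+\Delta_i^{1/3}(HT)^{2/3}\big).
\end{align*}
If the model is known, use exact planning with $\gamma=0$ and $\hat V=V$, and delete $S,A$ from $\iota$. The three bounds then become $2$, \ $\Ot(H\sqrt{|I|})$ \ and \ $\Ot(H\sqrt T+\Delta_i^{1/3}(HT)^{2/3})$.
\end{theorem}

\begin{remark}
The first two bounds contain no measure of drift. The second prevents a long unsafe period from being offset by a safe one. By the third, a constraint whose threshold stays fixed has $\Ot(\sqrt T)$ strong violation, however the other thresholds move.
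\end{remark}

\paragraph{Proof sketch} The full proof is in Appendices \ref{app:event}--\ref{app:regret}. Let $\gamma_t$ be the average of the certificates in episode $t$. Let $\bar z_{j,t}$ be the mean of $z_{j,t}$ given the past, $\pi_t$ and $\alpha_t$. For $j=(i,I,c)$ and $t\in I$,
\begin{equation}\label{eq:zbar}
\bar z_{j,t}=\frac1T\sum_{k}\theta^k_{i,c}\big(\alpha_{t,i}-V_i^{\pi^k}-\gamma^k\big).
\end{equation}

\paragraph{Step 1} The adversary can steer the multipliers, so the planner must be accurate for all weights at once.

\begin{lemma}[Certified planning]\label{lem:plan}
On the success event of Appendix \ref{app:event}, every output of $\textsc{Plan}(w)$ satisfies $V_w^\star-V_w^\pi\le\gamma$. Moreover, for every interval $I$,
\[
\sum_{t\in I}\gamma_t\le\Ot\big(\sqrt{H^3SA|I|}+H^3S^2A\big),\qquad
\sum_{t\le T}\beta_t\le\Ot\big(\sqrt{H^3S^2AT}\big),
\]
where $\beta_t=\frac1T\sum_k\max_i|\hat V_i^{\pi^k}-V_i^{\pi^k}|$ is the evaluation error in episode $t$.
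\end{lemma}

\paragraph{Step 2} Thresholds enter the Lagrangian as an additive constant. A policy chosen without knowing $\alpha_t$ is therefore still a near-best response for $\alpha_t$, which gives
\begin{equation}\label{eq:key}
f(\alpha_t)-V_0^{\pi_t}+\sum_j\mu_{j,t}\bar z_{j,t}\le\gamma_t .
\end{equation}

\paragraph{Step 3} The ratchet bounds the middle term from below.

\begin{lemma}[Ratchet]\label{lem:ratchet}
On the success event, $\sum_{t\le\tau}\mu_{j,t}\bar z_{j,t}\ge\frac1M\big(\frac12\sqrt{X^*_{j,\tau+1}}-2\big)$ for all $j$ and $\tau$.
\end{lemma}

Summing \eqref{eq:key} now bounds the regret and shows that every wealth stays polynomial. A large violation on any interval would make one wealth exponentially large.

\subsection{Optimality of the Rates}

Suppose $S=3+(A^d-1)/(A-1)\ge6$, $A\ge2$, $H\ge3d$ and $\ell\ge HSA$. Domingues et al.\ \cite{domingues} construct a family of MDPs, all with the same optimal value, on which every algorithm has worst-case expected regret $\Omega(\sqrt{H^3SA\ell})$ after $\ell$ episodes. With zero thresholds this bounds $\E\Reg_\ell$ from below. With their reward as the safety score and the common optimal value as the threshold, it bounds $\E\Vio_1([\ell])$ from below. The first two leading terms of Theorem \ref{thm:main} are thus optimal up to logarithms, even for fixed, known thresholds. They dominate once the number of episodes exceeds $H^3S^3A$.

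The drift term of the third bound is also necessary, by the block construction of Besbes et al.\ \cite{besbes}.

\begin{proposition}\label{prop:strong}
There is a known one-state model such that, for every algorithm and every $\Delta\in(0,HT]$, some threshold sequence with $\Delta_1\le\Delta$ gives $\E[\Reg_T+2\Vio_1^+]\ge\Delta^{1/3}(HT)^{2/3}/32$.
\end{proposition}

\subsection{Safety-Performance Trade-Off}

Zuo and He \cite{zuohe} suggest that pessimism trades reward for safety. When thresholds can move, the price is set by the length of the windows on which safety is required. Let $v(\ell)$ be the bound of Theorem \ref{thm:main} on $\Vio_i(I)$ for $|I|=\ell$.

\begin{theorem}[The price of safety on every window]\label{thm:trade}
Let $L\le T$ and $0<\xi\le H/4$. Consider environments in which each $\alpha_t+\xi\one$ is feasible.
\begin{enumerate}[label=(\alph*),leftmargin=20pt]
\item Suppose $\omega=v(L)/L\le\xi$, and run RIM on the signals $y_t+\omega\one$. With probability at least $1-\delta$, we have $\Vio_i(I)\le0$ for all $i$ and all $|I|\ge L$, and the regret bound grows by at most $HT\omega/\xi$. For a known model, $\Reg_T\le\Ot\big(H^2T/(\xi\sqrt L)\big)$.
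\item Suppose $L\ge(H/\xi)^2$ divides $T$. There is a known one-state model on which every algorithm with this safety guarantee for $\delta=1/8$ has $\Reg_T\ge H^2T/(128\,\xi\sqrt L)$ with probability at least $3/8$, in an environment whose threshold is constant.
\end{enumerate}
\end{theorem}

Proposition \ref{prop:strong} and Theorem \ref{thm:trade} are proved in Appendix \ref{app:trade}.

\section{Conclusion}

An agent can follow hidden, arbitrarily moving thresholds at the minimax rate for fixed ones by responding to observed shortfalls. Estimating the thresholds apart from the model gives the exponents $1/2$, $3/5$ and $2/3$ instead. Three points remain open. We do not know whether the additive term $H^3S^2A$ can be removed, whether the extra factor $\sqrt S$ in the strong violation is necessary, or whether the estimator for $m=2$ can be made computationally efficient.

\appendix

\section{Estimators of Thresholds: Proof of Theorem \ref{thm:plug}}\label{app:est}

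\subsection{Upper Bounds}

With slack $\xi$, the function $f$ is $(H/\xi)$-Lipschitz on $[0,1]^m$ in the sup norm. Indeed, mix an optimal policy for $x$ with the slack policy, giving the latter weight $\min\{1,\|x-x'\|_\infty/\xi\}$. The result is feasible for $x'$. A plug-in controller has $\Reg_T=\sum_t(f(\alpha_t)-f(x_t))$ and $\Vio_i([T])\le\sum_t(\alpha_{t,i}-x_{t,i})$. It therefore suffices to bound the expectation of
\[
\mathcal D=\sup_\phi\sum_{t\le T}\big(\phi(x_t)-\phi(\alpha_t)\big),
\]
where $\phi$ ranges over the convex functions on $[0,1]^m$ that are $1$-Lipschitz in the sup norm.

\paragraph{Three or more constraints} Cut time into blocks of length $\ell=\lceil T^{2/3}\rceil$. Output $0$ in the first block, and afterwards the mean signal $\bar y$ of the previous block. We may assume $0\le\phi\le1$. On a full block with mean threshold $\bar\alpha$, Jensen's inequality gives $\ell\phi(\bar y)\le\sum_t\phi(\alpha_t)+\ell\|\bar y-\bar\alpha\|_\infty$. Charge each block to its predecessor and apply the Azuma--Hoeffding bound. This gives $\E\mathcal D\le\ell+T\sqrt{2\ln(2m)/\ell}$, as required.

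\paragraph{One or two constraints} Let $\mathcal X=\{0,1/T,\dots,1\}^m$. Put $\beta=0$ if $m=1$ and $\beta=T^{-2/5}$ if $m=2$. We first write an approximate gradient of any $\phi$ as a sum of simple vector fields, and then forecast without bias along all such fields.

\emph{Step 1: one bisection.} Let $\psi(v)=\max_{x\in[0,1]^m}(v\cdot x-\phi(x))$. It is convex, and it is nondecreasing and $1$-Lipschitz in each coordinate. For a box $Q\subseteq[-1,1]^m$, let $\phi_Q(x)=\max_{v\in Q}(v\cdot x-\psi(v))$. For the whole cube, $\phi_Q=\phi$ on $[0,1]^m$.

Take $m=2$ and cut $Q$ along $v_1=b$ into closed halves $Q^-$ and $Q^+$. Define
\[
F^\pm(x)=\phi_{Q^\pm}(x)-bx_1,\qquad \chi(x_2)=\max_{v\in Q,\ v_1=b}\big(v_2x_2-\psi(v)\big).
\]
In $x_1$, the function $F^+$ is nondecreasing and $F^-$ is nonincreasing. We have $\min\{F^+,F^-\}=\chi$. Indeed, both halves contain the cut, and the segment between their maximisers crosses it, so concavity in $v$ applies. The monotonicity and Lipschitz properties of $\psi$ give $F^+=\chi$ at $x_1=0$ and $F^-=\chi$ at $x_1=1$. By continuity, each $x_2$ has an $x_1\in[0,1]$ at which $F^+=F^-=\chi$.

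The function $\chi$ is convex with slopes in $[-1,1]$. Place knots in $[0,1]$ at the endpoints, at the multiples of $\sqrt\beta$, and wherever the slope crosses a multiple of $\sqrt\beta$. There are $O(\beta^{-1/2})$ knots, and the chords between them exceed $\chi$ by at most $\beta$. At each knot choose $x_1$ as above, and interpolate linearly to obtain a curve $x_1=\zeta(x_2)$. Since $F^\pm$ are convex,
\[
F^\pm(\zeta(x_2),x_2)\le\chi(x_2)+\beta .
\]
If $x_1\ge\zeta(x_2)$, then $F^-(x)\le\chi(x_2)+\beta\le F^+(x)+\beta$, so $\phi_{Q^+}(x)\ge\phi_Q(x)-\beta$. Otherwise $\phi_{Q^-}(x)\ge\phi_Q(x)-\beta$ in the same way. Cuts in $v_2$ are symmetric. For $m=1$, $\chi$ and $\zeta$ are constants and there is no loss.

We have found a rule that picks a half of $Q$ with loss at most $\beta$. On $\mathcal X$ it is described by $O(\beta^{-1/2})$ bands with one half-plane each, or by one cut point if $m=1$. Half-planes cut out $O(n^2)$ subsets of $n$ planar points. Hence the rule belongs to a class that does not depend on $\phi$ and has at most $e^\Lambda$ members, where
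\[
\Lambda=C\ln T\quad(m=1),\qquad \Lambda=CT^{1/5}\ln T\quad(m=2).
\]

\emph{Step 2: a tree of bisections.} Starting from $[-1,1]^m$, bisect the coordinates in turn to depth $K=m\lceil\log_2T\rceil$, using such a rule at every node. Let $v(x)$ be the centre of the leaf reached by $x\in\mathcal X$. Then $\phi(x)\le v(x)\cdot x-\psi(v(x))+K\beta+m/T$. Since $\phi(\alpha)\ge v\cdot\alpha-\psi(v)$ for all $v$ and all $\alpha\in[0,1]^m$,
\begin{equation}\label{eq:subgrad}
\phi(x)-\phi(\alpha)\le v(x)\cdot(x-\alpha)+K\beta+m/T .
\end{equation}
Write $v(x)=\sum_{k<K}a_ku_k(x)$, where $a_k=2^{-\lfloor k/m\rfloor-1}$ and $u_k(x)$ is the signed coordinate vector of the move at depth $k$. The field $u_k$ is determined by fewer than $2^{k+1}$ rules. It thus lies in a fixed class $\mathcal U_k$ with $\ln|\mathcal U_k|\le\Lambda_k:=2^{k+1}\Lambda$. Because $m\le2$, we have $a_k\sqrt{\Lambda_k}\le\sqrt\Lambda$.

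\emph{Step 3: the estimator.} At time $t$ we choose a distribution $\nu_t$ on $\mathcal X$ and output its mean $x_t$. For each $k$ with $\Lambda_k\le T$ and each $u\in\mathcal U_k$, set
\[
q_{u,t}=\E_{x\sim\nu_t}\,u(x)\cdot(x-y_t),\qquad \eta_k=\tfrac12\sqrt{\Lambda_k/T},\qquad W_{k,u,t}=e^{-\Lambda_k}\prod_{s<t}(1+\eta_kq_{u,s}).
\]
Let $W_t=\sum_{k,u}W_{k,u,t}$ and $Y_t(x)=\sum_{k,u}\eta_kW_{k,u,t}\,u(x)$. For every $y\in[0,1]^m$, the nearest grid point $x$ has $Y_t(x)\cdot(x-y)\le W_t/T$. By the minimax theorem, some $\nu_t$ satisfies $\E_{\nu_t}Y_t(x)\cdot(x-y)\le W_t/T$ for all $y$ at once. We use this $\nu_t$.

Then $W_{t+1}\le(1+1/T)W_t$, so $W_{T+1}\le eK$. The inequality $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$ now gives $\sum_tq_{u,t}\le C\sqrt{T\Lambda_k}$. If $\Lambda_k>T$, this bound is trivial. Replacing $y_t$ by $\alpha_t$ adds a martingale with increments at most $1$, and its maximum over $\mathcal U_k$ has mean at most $\sqrt{2T\Lambda_k}$. Jensen's inequality and \eqref{eq:subgrad} yield
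\[
\E\mathcal D\le K\beta T+m+C\sum_{k<K}a_k\sqrt{T\Lambda_k}\le K\beta T+m+CK\sqrt{T\Lambda}\le CT^{\kappa_m}\ln^{3/2}T .
\]
This proves part (a). \qed

\subsection{Lower Bounds}

We perturb a paraboloid independently at many sites, as in the packing construction for convex functions \cite{bronshtein}. The thresholds visit these sites along a martingale. This prevents the estimator from profiting by moving shortfall from one episode to another.

\paragraph{The walk} Let $d=\min\{m,4\}-1$, and let $(Z_k)$ be the simple random walk on $\mathbb Z^d$ started at $0$. For $d=0$ it is constant. The quantity $\mathcal G_n=\sum_{k<n}\Prob(Z_k=0)$ is $n$, $O(\sqrt n)$, $O(\ln n)$ and $O(1)$ for $d=0,1,2,3$ respectively \cite{dvoretzky}. We can therefore choose $n$ with $n^3/\mathcal G_n\ge T$ and, respectively,
\begin{equation}\label{eq:n}
n=O(T^{1/2}),\qquad O(T^{2/5}),\qquad O\big((T\ln T)^{1/3}\big),\qquad O(T^{1/3}).
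\end{equation}
Put $J=1+\lfloor n/(4\mathcal G_n)\rfloor$. Let $\tau_j$ be the time at which the walk finds its $j$-th distinct site, so that $\tau_1=0$. Let $\tau$ be the smaller of $n$ and the first time at which $\|Z_k\|_2\ge2\sqrt n$.

Each of the first $J-1$ sites is visited at most $\mathcal G_n$ times in expectation before time $n$. Hence $n\Prob(\tau_J\ge n)\le(J-1)\mathcal G_n\le n/4$. Doob's inequality gives $\Prob(\max_{k\le n}\|Z_k\|_2\ge2\sqrt n)\le1/4$. Thus $\Prob(\tau_J\le\tau)\ge1/2$.

By optional stopping, $U_j=Z_{\min\{\tau_j,\tau\}}/(6\sqrt n)$ is a martingale in $j\in[J]$. It takes values in the set $\mathcal L$ of points of $\mathbb Z^d/(6\sqrt n)$ with norm at most $1/2$.

\paragraph{The thresholds} Let $\epsilon=1/(72n)$, and give each $v\in\mathcal L$ an independent uniform sign $\sigma_v$. We use the first $d+1$ constraints and set any other thresholds to zero. Write points of $\mathbb R^{d+1}$ as $x=\frac12\one+(u,z)$ with $u\in\mathbb R^d$.

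Split $[T]$ into at most $J$ consecutive blocks of length at most $81n^2$. In block $j$, the threshold has coordinates
\[
(u,z)=\big(U_j,\ \|U_j\|_2^2+\epsilon\sigma_{U_j}\big).
\]
The signal for coordinate $d+1$ is Bernoulli, and all other signals are exact. Define the convex functions
\[
\psi(u)=\max_{v\in\mathcal L}\big(2v\cdot u-\|v\|_2^2+\epsilon\sigma_v\big),\qquad \Phi(x)=2[\psi(u)-z]_++z-2U_J\cdot u .
\]
Distinct points of $\mathcal L$ have squared distance at least $2\epsilon$. So $\psi(v)=\|v\|_2^2+\epsilon\sigma_v$ on $\mathcal L$, and the positive part in $\Phi$ vanishes at every threshold.

Let $t$ lie in block $j$. Let the estimate $x_t$ have coordinates $(u_t,z_t)$, and put $a_t=z_t-2U_j\cdot u_t+\|U_j\|_2^2$. Taking $v=U_j$ in $\psi(u_t)$ gives
\[
\Phi(x_t)-\Phi(\alpha_t)\ge|a_t-\epsilon\sigma_{U_j}|-2(U_J-U_j)\cdot(u_t-U_j).
\]
The last term has mean zero, because $u_t$ depends on the walk only through $U_1,\dots,U_j$. Now condition on the walk up to time $\min\{\tau_j,\tau\}$. If $\tau_j\le\tau$, the site $U_j$ is new, and its sign has affected only the signals of the current block. Since $81n^2\epsilon^2=1/64$, Lemma \ref{lem:two} shows that the first term then has mean at least $\epsilon/2$. Therefore
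\begin{equation}\label{eq:phi}
\E\sum_{t\le T}\big(\Phi(x_t)-\Phi(\alpha_t)\big)\ge\frac{\epsilon T}4=\frac T{288n}.
\end{equation}

\paragraph{The model} The function $\Phi$ is piecewise linear with partial slopes in $[-3,3]$. On $[0,2]^{d+1}$, define
\[
F(x)=2-\frac1{28}\Big(\Phi(x)-\Phi(0)+4\sum_ix_i\Big).
\]
It is concave, it is strictly decreasing in each coordinate, and it takes values in $[0,2]$.

Take one state and $H=2$. Create one action for each vertex $x$ of a cell on which $F$ is linear. Its per-step reward is $F(x)/2$, its first $d+1$ safety scores are $x/2$, and any other scores are $1$. The action $x=2\cdot\one$ gives slack $1$. Every policy has $V_0\le F(V_1,\dots,V_{d+1})$, and every point of the graph of $F$ is attained. Hence $f=F$, and an optimal policy for $x_t$ meets the first $d+1$ constraints with equality. It follows that
\[
28\,\Reg_T+4\sum_{i\le d+1}\Vio_i([T])=\sum_{t\le T}\big(\Phi(x_t)-\Phi(\alpha_t)\big).
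\]
Some realisation of the walk and the signs satisfies \eqref{eq:phi} conditionally. It fixes a model and a threshold sequence on which $\E\Reg_T$ or some $\E\Vio_i([T])$ is $\Omega(T/n)$. Together with \eqref{eq:n}, this proves part (b). \qed

\section{Success Event}\label{app:event}

Write $\hel^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$ for the squared Hellinger distance. Let $B_t(\pi)=\E^\pi\sum_h1/\max\{N_h(s_h,a_h),1\}$, using the counts before episode $t$. For a reward table $u$ with entries in $[0,1]$, let $V^\star_h[u]$ be its optimal value function under $p$.

Let $\mathcal N_0=\{0\}$. For $k\ge1$, let $\mathcal N_k$ be the set of averages of $\lceil4^k\iota\rceil$ tables from $g_0,\dots,g_m$, with repetition allowed. Sampling the indices from $w$ and applying Hoeffding's inequality shows that every $\sum_iw_ig_i$ is within $2^{-k}$ of $\mathcal N_k$ in the sup norm. Put
\[
L_k=4^k\iota^2,\qquad R_k=3H2^{-k},
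\]
and note that $\ln|\mathcal N_k|\le L_k/5$.

The \emph{success event} consists of the following statements. The first two are required in every episode and at every $(s,a,h)$ with $N=N_h(s,a)\ge1$.
\begin{enumerate}[label=(E\arabic*),leftmargin=28pt]
\item $|\hat g_{i,h}-g_{i,h}|\le\sqrt{\iota/N}$ for all $i$, and $\hel^2(\hat p_h,p_h)\le S\iota/N$.
\item For $k\ge1$ and $(u,u')\in\mathcal N_k\times\mathcal N_{k-1}$ with $\|u-u'\|_\infty\le3\cdot2^{-k}$, the function $D=V^\star_{h+1}[u]-V^\star_{h+1}[u']$ satisfies
\begin{equation}\label{eq:bern}
|(\hat p_h-p_h)D|\le2\sqrt{L_k\Var_{p_h}(D)/N}+2R_kL_k/N .
\end{equation}
\item $\sum_tB_t(\pi_t)\le4HSA\iota$.
\item For every monitor $j=(i,I,c)$, all partial sums of $z_{j,t}-\bar z_{j,t}$ and of $(X_{j,t}/X^*_{j,t})(z_{j,t}-\bar z_{j,t})$ are at most $6H\sqrt{|I|\iota}$ in absolute value.
\end{enumerate}

\begin{lemma}[Success event]
The success event has probability at least $1-\delta$.
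\end{lemma}
\begin{proof}
The successive outcomes at each $(s,a,h)$ are i.i.d., so we take a union bound over these triples and over $N\le T$. Statement (E1) follows from Hoeffding's inequality, from $\hel^2\le\mathrm{KL}$, and from the method-of-types bound $\Prob(\mathrm{KL}(\hat p\|p)>x)\le(N+1)^Se^{-Nx}$. For (E2), we have $|D|\le R_k$. Bernstein's inequality then gives failure probability at most $2e^{-L_k}$ for each of at most $e^{2L_k/5}$ pairs.

For (E3), let $Y_t\in[0,H]$ be the realised value of $\sum_h1/\max\{N_h,1\}$. Then $\sum_tY_t\le HSA(2+\ln T)$. The conditional mean of $e^{-Y_t/H}$ is at most $e^{-B_t(\pi_t)/(2H)}$. By Markov's inequality, $\sum_tB_t(\pi_t)\le2\sum_tY_t+2H\iota$ except with probability $e^{-\iota}$.

For (E4), we have $|z_{j,t}|\le2H$, and this remains true for signals in $[0,2H]^m$. The maximal Azuma--Hoeffding inequality gives failure probability at most $4e^{-\iota}$ per monitor. By the choice of $\iota$, all these probabilities add up to less than $\delta$.
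\end{proof}

\section{Optimality and Optimism of Policies: Proof of Lemma \ref{lem:plan}}\label{app:plan}

Fix an episode, a weight $w$ and a Markov policy $\pi$. Abbreviate $B=B_t(\pi)$, $\hat B=\hat B(\pi)$ and $\gap=V_w^\star-V_w^\pi$. Everything below is deterministic on the success event, so $w$ and $\pi$ may depend on the data.

\paragraph{Change of measure} By (E1) and $\hel^2\le2$, every $(s,a,h)$ satisfies
\[
\hel^2(\hat p_h,p_h)\le\min\Big\{\frac{S\iota}{\max\{N,1\}},\ \frac{2n_0}{\max\{N,n_0\}}\Big\}.
\]
Let $\hel_\pi$ be the Hellinger distance between the true and empirical laws of the state-action trajectory. Lemma \ref{lem:hel}(c), applied in both directions, gives
\begin{equation}\label{eq:traj}
\hel_\pi^2\le\min\{10S\iota B,\ 20n_0\hat B\}.
\end{equation}
Apply Lemma \ref{lem:hel}(a) to $\sum_h1/\max\{N_h,n_0\}$, which is at most $H/n_0=1/(S\iota)$. This gives the first bound below. The second uses (E1) and the fact that total variation is at most $\hel_\pi$:
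\begin{equation}\label{eq:BB}
\hat B\le22B,\qquad |\hat V_i^\pi-V_i^\pi|\le H\hel_\pi+\sqrt{H\iota B}\le5H\sqrt{S\iota B}.
\end{equation}

\paragraph{Decomposition} Let $u=\sum_iw_ig_i$ and $\hat u=\sum_iw_i\hat g_i$. For any reward table $u'$, define the action gaps
\[
\Gamma_h[u'](s,a)=V_h^\star[u'](s)-u'_h(s,a)-p_hV^\star_{h+1}[u'](s,a)\ge0 .
\]
Then $\E^\pi\sum_h\Gamma_h[u']$ is the suboptimality of $\pi$ for $u'$. With $e_h=\hat u_h-u_h+(\hat p_h-p_h)V^\star_{h+1}[u]$, telescoping in the empirical model gives
\begin{equation}\label{eq:tele}
\hat V_w^\pi-V_w^\star=\hat\E^\pi\sum_h\big(e_h-\Gamma_h[u]\big).
\end{equation}

\paragraph{First term (model error)} We claim that, for $C_0$ large enough,
\begin{equation}\label{eq:err}
\hat\E^\pi\sum_h|e_h|\le\gap/8+\varrho(\hat B)/2 .
\end{equation}
Triples with $N<n_0$ have $|e_h|\le H$ and contribute at most $Hn_0\hat B$. On the other triples, the payoff errors contribute at most $\sqrt{H\iota\hat B}$. We treat their transition errors by chaining.

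Let $K=1+\lceil\log_4S\rceil$, so that $K\le\iota$ and $\sqrt S\le2^K\le4\sqrt S$. For $0\le k<K$, choose $u^k\in\mathcal N_k$ within $2^{-k}$ of $u$, and let $u^K=u$. Put $D_h^k=V_h^\star[u^k]-V_h^\star[u^{k-1}]$. Then $V_h^\star[u]=\sum_{k=1}^KD_h^k$ and $|D_h^k|\le R_k$. Each $D^k_{h+1}$ satisfies \eqref{eq:bern}. For $k<K$ this is (E2). For $k=K$ it follows from (E1), Lemma \ref{lem:hel}(b) and $S\iota\le L_K$.

By the definition of the action gaps,
\[
D_h^k-p_hD_{h+1}^k=u_h^k-u_h^{k-1}+\Gamma_h[u^k]-\Gamma_h[u^{k-1}].
\]
The suboptimality of $\pi$ for $u^k$ is at most $\gap+2H2^{-k}$. Hence $\E^\pi\sum_h|D_h^k-p_hD^k_{h+1}|\le3R_k+2\gap$. Since $D^k_{H+1}=0$,
\[
\E^\pi\sum_h\Var_{p_h}(D^k_{h+1})\le\E^\pi\sum_h\Big((D_h^k)^2-(p_hD^k_{h+1})^2\Big)\le2R_k(3R_k+2\gap).
\]
The sum of variances is at most $HR_k^2$ on every trajectory. Lemma \ref{lem:hel}(a) and \eqref{eq:traj} therefore give
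\[
\Sigma_k:=\hat\E^\pi\sum_h\Var_{p_h}(D^k_{h+1})\le12R_k^2+8R_k\gap+40HR_k^2n_0\hat B .
\]
We have $L_kR_k^2=9H^2\iota^2$ and $L_kR_k\le12H\sqrt S\iota^2$. By \eqref{eq:bern} and the Cauchy--Schwarz inequality, level $k$ contributes at most
\[
2\sqrt{L_k\hat B\Sigma_k}+2R_kL_k\hat B\le C\Big(H\iota\sqrt{\hat B}+\sqrt{H\sqrt S\iota^2\hat B\,\gap}+H^2\sqrt S\iota^2\hat B\Big).
\]
Sum over the at most $\iota$ levels. By the AM--GM inequality, the middle terms add up to at most $\gap/8+CH\sqrt S\iota^4\hat B$. This proves \eqref{eq:err}.

\paragraph{Second term (action gaps)} Let $\Gamma=\sum_h\Gamma_h[u]$ along a trajectory. Consider the first step at which the partial sum exceeds $H$. The expected sum from that step onwards, including the step itself, is a suboptimality and so is at most $H$. Consequently
\[
\gap\le\E^\pi\min\{H,\Gamma\}+H\Prob^\pi(\Gamma>H)\le2\E^\pi\min\{H,\Gamma\}\le4\hat\E^\pi\Gamma+80Hn_0\hat B,
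\]
where the last step uses Lemma \ref{lem:hel}(a) and \eqref{eq:traj}. Combining this with \eqref{eq:tele} and \eqref{eq:err}, for $C_0\ge40$ we obtain
\begin{equation}\label{eq:lower}
V_w^\star-\hat V_w^\pi\ge\gap/8-\varrho(\hat B).
\end{equation}

\paragraph{Optimism} A policy $\pi^\star$ that is optimal for $u$ at every state has $\gap=0$, and $\Gamma=0$ on every trajectory. By \eqref{eq:tele} and \eqref{eq:err}, $\hat V_w^{\pi^\star}+\varrho(\hat B(\pi^\star))\ge V_w^\star$. The output $\pi$ of $\textsc{Plan}(w)$ thus has $V_w^\star-\hat V_w^\pi\le\varrho(\hat B)+1/T$. Now \eqref{eq:lower} gives $\gap\le16\varrho(\hat B)+8/T$. As $\gap\le H$, the certificate is valid.

Finally, $\varrho$ is concave and increasing, and $B_t$ is linear in mixtures. So \eqref{eq:BB} gives $\gamma_t\le16\varrho(22B_t(\pi_t))+8/T$ and $\beta_t\le5H\sqrt{S\iota B_t(\pi_t)}$. Both sums in the lemma follow from (E3) and the Cauchy--Schwarz inequality. \qed

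\section{Regret Analysis}\label{app:regret}

\subsection{Proof of Lemma \ref{lem:ratchet}}

Drop the index $j$. The wealth is positive because $|\eta z_t|\le1/12$. Let $\Psi_t=\sqrt{X_t^*}+X_t/\sqrt{X_t^*}$, so that $\Psi_1=2$. We have
\[
\Psi_{t+1}\le\sqrt{X_t^*}+X_{t+1}/\sqrt{X_t^*}=\Psi_t+M\mu_tz_t .
\]
The inequality is an equality if no new record is set. Otherwise $\Psi_{t+1}=2\sqrt{X_{t+1}}$, and it is the AM--GM inequality. Hence $M\sum_{t\le\tau}\mu_tz_t\ge\sqrt{X^*_{\tau+1}}-2$.

On $I$ we have $M\mu_t=\eta\sqrt{X_t^*}\,(X_t/X_t^*)$, and $\sqrt{X_t^*}$ is nondecreasing. Summation by parts and (E4) give
\[
M\Big|\sum_{t\le\tau}\mu_t(z_t-\bar z_t)\Big|\le2\eta\sqrt{X^*_{\tau+1}}\cdot6H\sqrt{|I|\iota}=\tfrac12\sqrt{X^*_{\tau+1}} .
\]
Subtracting the second bound from the first proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We work on the success event.

\paragraph{Reward regret} Compare $\pi^k$ with an optimal policy for $\alpha_t$, which exists by Assumption \ref{asp}. Since $\lambda^k\ge0$, Lemma \ref{lem:plan} gives
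\[
f(\alpha_t)+\sum_i\lambda_i^k\alpha_{t,i}\le V_0^{\pi^k}+\sum_i\lambda_i^kV_i^{\pi^k}+(1+\|\lambda^k\|_1)\gamma^k .
\]
Substitute the definition of $\lambda^k$ and average over $k$. The stakes do not depend on $k$, so \eqref{eq:zbar} turns this into \eqref{eq:key}. Summing \eqref{eq:key} over $t\le\tau$ and applying Lemma \ref{lem:ratchet},
\begin{equation}\label{eq:master}
\Reg_\tau+\frac1{2M}\sum_j\sqrt{X^*_{j,\tau+1}}\le2+\sum_{t\le\tau}\gamma_t .
\end{equation}
The regret bound now follows from Lemma \ref{lem:plan}.

\paragraph{Interval violation} We have $\Reg_T\ge-HT$ and $\gamma_t\le H$. So \eqref{eq:master} gives $\sqrt{X^*_{j,T+1}}\le8MHT$, and hence $\ln X_{j,T+1}\le\iota$. On the other hand, $\ln X_{j,T+1}\ge\eta_j\sum_tz_{j,t}-4\eta_j^2H^2|I|$. With (E4), every monitor $j=(i,I,c)$ therefore satisfies
\begin{equation}\label{eq:monitor}
\sum_{t\in I}\bar z_{j,t}\le CH\iota^{3/2}\sqrt{|I|}.
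\end{equation}
The gate at level $c=H$ always equals $1$, because $\hat V_i\le H$. For this monitor, \eqref{eq:zbar} and \eqref{eq:monitor} give
\[
\Vio_i(I)\le CH\iota^{3/2}\sqrt{|I|}+\sum_{t\in I}\gamma_t ,
\]
and Lemma \ref{lem:plan} yields the second bound.

\paragraph{Strong violation} Each gate runs projected gradient ascent on $[0,1]$ for $T$ steps, with gradients bounded by $H$. Its regret against the constants $0$ and $1$ is at most $H\sqrt T$, so
\[
\frac1T\sum_k\theta^k_{i,c}\big(c-\hat V_i^{\pi^k}\big)\ge\big[c-\hat V_i^{\pi_t}\big]_+-\frac H{\sqrt T}.
\]
On both sides, replace $c$ by $\alpha_{t,i}$ and $\hat V$ by $V$. For $j=(i,I,c)$ and $t\in I$, this gives
\[
\big[\alpha_{t,i}-V_i^{\pi_t}\big]_+\le\bar z_{j,t}+2|c-\alpha_{t,i}|+2\beta_t+\gamma_t+H/\sqrt T .
\]
Partition $[T]$ into $\lceil T/\ell\rceil$ intervals of length at most $\ell\le T$. On each one, choose the level $c$ nearest to its first threshold. Inequality \eqref{eq:monitor} holds for all monitors at once, so these choices may depend on the realised thresholds. We obtain
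\[
\Vio_i^+\le\frac{CH\iota^{3/2}T}{\sqrt\ell}+2\ell\Delta_i+2H+H\sqrt T+\sum_{t\le T}(2\beta_t+\gamma_t).
\]
Take $\ell=\min\{T,\lceil(HT/\Delta_i)^{2/3}\rceil\}$, use $\Delta_i\le HT$, and apply Lemma \ref{lem:plan}. This proves the third bound.

For a known model, $\gamma_t=\beta_t=0$ and only (E4) is needed. \qed

\section{Lower Bounds and the Trade-Off}\label{app:trade}

\begin{proof}[Proof of Proposition \ref{prop:strong}]
Use two actions with $(g_0,g_1)=(1,0)$ and $(0,1)$. Then $f(\alpha)=H-\alpha$, and $\Reg_T+2\Vio_1^+=\sum_t|V_1^{\pi_t}-\alpha_t|$. Let $\ell=\lceil(HT/\Delta)^{2/3}\rceil$ and $\epsilon=1/(8\sqrt\ell)$. On each block of $\ell$ episodes, set $\alpha_t=H(1/2\pm\epsilon)$ with an independent uniform sign, and use signals in $\{0,H\}$. The variation is at most $2H\epsilon T/\ell\le\Delta$. By Lemma \ref{lem:two}, the expected sum is at least $HT\epsilon/2\ge\Delta^{1/3}(HT)^{2/3}/32$. Some choice of the signs attains this bound.
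\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trade}]
(a) The shifted signals lie in $[0,2H]^m$, which is all that the proof of Theorem \ref{thm:main} requires. Apply that theorem to the feasible thresholds $\alpha_t+\omega\one$. Since $v(\ell)/\ell$ is nonincreasing, $\Vio_i(I)\le v(|I|)-\omega|I|\le0$ for $|I|\ge L$. Mixing in a policy that is feasible for $\alpha_t+\xi\one$, with weight $\omega/\xi$, shows that $f(\alpha_t)-f(\alpha_t+\omega\one)\le H\omega/\xi$.

(b) Use two actions with $(g_0,g_1)=(1,\frac12-\frac{2\xi}H)$ and $(0,\frac12+\frac{2\xi}H)$, and signals in $\{0,H\}$. In the base environment $\alpha_t=H/2$, and
\[
\Reg_T=\frac H{4\xi}\sum_t\big(V_1^{\pi_t}-H/2\big).
\]
Split $[T]$ into windows of length $L$, and put $b=H/(16\sqrt L)\le\xi$. Raising the threshold by $b$ on a single window $I$ leaves slack at least $\xi$. In that environment, the event $\sum_{t\in I}(V_1^{\pi_t}-H/2)\ge bL$ has probability at least $7/8$.

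Its KL divergence from the base environment is at most $4L(b/H)^2=1/64$. By Pinsker's inequality, the event has probability at least $3/4$ in the base environment. By Markov's inequality, with probability at least $1/2$ it occurs on at least half of the windows. With probability at least $7/8$, the sum is also nonnegative on every window. When both hold, $\Reg_T\ge HbT/(8\xi)$.
\end{proof}

\section{Preparation Lemmas}

The following facts are standard. An inequality of type (c) is due to Jayram \cite{jayram}. We include the short proofs.

\begin{lemma}[Hellinger comparisons]\label{lem:hel}
Let $P,Q$ be distributions on a finite set, and write $\hel=\hel(P,Q)$.
\begin{enumerate}[label=(\alph*),leftmargin=20pt,itemsep=0pt]
\item If $0\le F\le R$, then $\E_QF\le2\E_PF+2R\hel^2$.
\item If $|F|\le R$, then $|\E_QF-\E_PF|\le2\hel\sqrt{\Var_P(F)}+2R\hel^2$.
\item Suppose $P,Q$ are laws of a finite sequence. For a prefix $o$, let $\hel^2(o)$ be the squared distance between the two conditional laws of the next element. Then $\hel^2\le10\sum_oP(o)\hel^2(o)$, where the sum is over all proper prefixes.
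\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $Q\le2P+2(\sqrt Q-\sqrt P)^2$. For (b), multiply the identity $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$ by $F-\E_PF$, sum, and use the Cauchy--Schwarz inequality.

For (c), stop the sequence at the first prefix with $Q(o)>4P(o)$. Extending an unstopped prefix $o$ by one element lowers $\sum\sqrt{PQ}$ by $\frac12\sqrt{P(o)Q(o)}\,\hel^2(o)\le P(o)\hel^2(o)$. So the stopped laws have squared distance at most $2\sum_oP(o)\hel^2(o)$. The completions of a stopped prefix $o$ contribute at most $P(o)+Q(o)\le5(\sqrt{Q(o)}-\sqrt{P(o)})^2$ to $\hel^2$. Removing the stopping rule therefore multiplies the squared distance by at most $5$.
\end{proof}

\begin{lemma}[Two-point bound]\label{lem:two}
Let $\sigma$ be a uniform sign, $q\in[1/4,3/4]$, $\ell\ge1$ and $\ell\epsilon^2\le1/64$. Suppose $a$ is computed from at most $\ell$ independent Bernoulli$(q+\epsilon\sigma)$ samples and from independent randomness. Then $\E|a-\epsilon\sigma|\ge\epsilon/2$.
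\end{lemma}
\begin{proof}
Under either sign, the KL divergence of the samples from Bernoulli$(q)$ samples is at most $\ell\epsilon^2/(q(1-q))\le1/12$. By Pinsker's inequality and the triangle inequality, the two laws are within $1/2$ in total variation. Since $|a-\epsilon|+|a+\epsilon|\ge2\epsilon$, the mean error is at least $\epsilon/2$.
\end{proof}

\end{document}
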